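# A Short Proof of Rockafellar's Duality Theorem for Faithfully Convex Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a convex program (P) given by finite functions on $R^n$, Rockafellar studied a dual problem $(D_1)$ which includes the duals of geometric and $\ell^p$-programming. Assuming faithful convexity, he showed that the two optimal values agree whenever (P) is consistent. A finite value is attained in $(D_1)$ if the nonaffine constraints of (P) can be satisfied strictly. Under a relative interiority condition on $(D_1)$ the values again agree, and a finite value is attained in (P).

We derive all three assertions from one multiplier theorem, which is proved by two short estimates. Beyond elementary properties of convex functions, the proof uses only the existence of a subgradient at an interior point and the compactness of a sphere. It does not use Fenchel's duality theorem, Farkas' lemma, polyhedral convexity, directions of recession or induction.

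## 1. Introduction

Consider the problem (P) in which $f_0(x)$ is minimized under the constraints $f_i(x)\le 0$, $i=1,\dots,m$, all the functions being finite and convex on $R^n$. Such a function is *faithfully convex* if it is affine on every line containing a nondegenerate segment on which it is affine. Affine, strictly convex and analytic convex functions have this property.

Our subject is the duality theorem of Rockafellar [9, Theorem 3], restated below as Theorem 2. It makes three assertions: there is no duality gap if (P) is consistent, and, under separate interiority conditions, a finite value is attained in the dual and in the primal problem.

The proof in [9] takes each assertion from a different source. The first comes from the paper [11]. The second comes from the Kuhn–Tucker theorem for mixed affine and nonaffine constraints [10, Theorem 28.2]. Both are carried over from the ordinary Lagrangian dual to $(D_1)$ by Fenchel's duality theorem. The third comes from the formula for the conjugate of a sum with some polyhedral terms [10, Theorem 20.1], followed by a computation which is left to the reader. The two numbered theorems rest in turn on the theory of polyhedral convexity.

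The absence of a gap for the ordinary dual has since been treated in greater generality by Kummer [8], Bank et al. [3], Auslender [2] and Tseng [13], largely under the name of weak analyticity. Related criteria are due to Champion [5] and to Ernst and Volle [6]. Those results bear on the first assertion.

The point of the present paper is that one short argument suffices for all three. At a feasible point with the fewest active constraints, taken as the origin, the active inequalities define a subspace. Minimizing over a sphere of radius $\rho$ bounds the distance to this subspace by $\rho$ plus a multiple of the constraint violation. Letting $\rho$ tend to zero closes the duality gap. If the active constraints are affine, the multiple does not depend on $\rho$, and the same estimate gives exact multipliers. This observation replaces all of the polyhedral theory. Applied to linear equations it replaces Fenchel's theorem, and applied to $(D_1)$ it produces an optimal solution to (P).

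The theorems below are known, and so are several of the ingredients.

- The use of faithful convexity to close the gap is Rockafellar's [11], which is the closest earlier work.
- Separating the constraints that vanish on the whole feasible set, which under faithful convexity define an affine set, is a familiar device; cf. [1, 3, 8, 11].
- The affine case of our distance estimate is an easy special case of Hoffman's bound [7].
- The passage from exact penalties to multipliers is classical; see [4].
- Obtaining a primal solution as a multiplier for the dual is standard in geometric and $\ell^p$-programming; cf. [12].

What we claim is the reduction of the whole theorem to one elementary argument, and we know of no shorter complete proof. We have not made a line-by-line comparison with the proofs of the first assertion in [2, 3, 8, 11, 13], and we claim no priority for the individual estimates.

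## 2. The dual problem

Inner products are written by juxtaposition, $A^*$ is the transpose of $A$, and $\operatorname{ri}X$ is the interior of a convex set $X$ relative to its affine hull. Following [9], we fix representations

$$f_i(x)=h_i(A_ix+a_i)+b_ix+c_i,\qquad i=0,\dots,m, \tag{2.1}$$

with $h_i$ finite and convex on $R^{n_i}$. The case $n_i=0$ is allowed, and then $h_i=0$. In [9] all the $f_i$ and $h_i$ are assumed differentiable and faithfully convex. We shall need only the faithful convexity of $f_1,\dots,f_m$.

We use freely that finite convex functions are continuous, and that minimizing a jointly convex function over some of its variables gives a convex function. The only other result quoted is the following form of the supporting hyperplane theorem [10, Theorems 7.2 and 23.4].

**(S)** *Let $p$ be a convex function from a Euclidean space to $[-\infty,+\infty]$. If $p(\bar u)$ is finite and $p<+\infty$ near $\bar u$, then $p$ has a subgradient at $\bar u$, that is, a vector $w$ with $p(u)\ge p(\bar u)+w(u-\bar u)$ for all $u$.*

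Let $h_i^*(w)=\sup_v\{wv-h_i(v)\}$ and $C_i=\{w\mid h_i^*(w)<+\infty\}$. The convex set $C_i$ is nonempty, since it contains every subgradient of $h_i$. The dual variables are $y=(y_1,\dots,y_m)\in R^m$ and $z=(z_0,\dots,z_m)$, with $z_i\in R^{n_i}$, and we always put $y_0=1$. For $y_i\ge0$ define

$$H_i(y_i,z_i)=\sup_v\{z_iv-y_ih_i(v)\}. \tag{2.2}$$

As a supremum of linear functions, $H_i$ is convex. It is finite exactly when $z_i\in y_iC_i$. Its value is then $y_ih_i^*(y_i^{-1}z_i)$ if $y_i>0$, and $0$ if $y_i=0$. Put

$$G(y,z)=\sum_{i=0}^m\,[c_iy_i+a_iz_i-H_i(y_i,z_i)],\qquad T(y,z)=\sum_{i=0}^m\,(y_ib_i+A_i^*z_i).$$

Problem $(D_1)$ of [9, (2.9)–(2.11)] is to maximize $G(y,z)$ subject to

$$T(y,z)=0,\qquad y\ge0,\qquad z_i\in y_iC_i\quad(i=0,\dots,m). \tag{2.3}$$

As usual, $\inf(P)=+\infty$ if (P) has no feasible solution, and $\sup(D_1)=-\infty$ if $(D_1)$ has none.

By (2.2) we have $z_iv-H_i(y_i,z_i)\le y_ih_i(v)$, with equality when $z_i$ is $y_i$ times a subgradient of $h_i$ at $v$. Taking $v=A_ix+a_i$ and summing over $i$, we obtain

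$$\max_z\,\{G(y,z)+xT(y,z)\}=f_0(x)+\sum_{i=1}^m y_if_i(x)\qquad(x\in R^n,\ y\ge0). \tag{2.4}$$

In particular $G(y,z)\le f_0(x)$ whenever $x$ and $(y,z)$ are feasible, so that

$$\sup(D_1)\le\inf(P). \tag{2.5}$$

## 3. The existence of multipliers

The next theorem will be applied to both (P) and $(D_1)$, so we state it in neutral notation. Its two assertions correspond to [11] and to [10, Theorem 28.2]. Neither of those results is used in the proof.

**Theorem 1.** *Let $\varphi$ be a real-valued convex function on a convex set $X\subset R^d$, and let $g_1,\dots,g_k$ be finite, faithfully convex functions on $R^d$. Suppose that some $\bar x\in\operatorname{ri}X$ satisfies $g_i(\bar x)\le0$ for all $i$, and that*

$$\mu=\inf\{\varphi(x)\mid x\in X,\ g_i(x)\le0\text{ for all }i\}>-\infty .$$

*Then for every $\varepsilon>0$ there is a vector $y\ge0$ such that*

$$\varphi(x)+\sum_{i=1}^k y_ig_i(x)\ge\mu-\varepsilon\qquad\text{for all }x\in X. \tag{3.1}$$

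*If in addition $g_i(\bar x)<0$ for every nonaffine $g_i$, then one can take $\varepsilon=0$.*

**Proof.** Among the feasible points in $\operatorname{ri}X$, choose one at which the set $I$ of indices with $g_i=0$ has the fewest elements. Each $g_i$ with $i\in I$ then vanishes at every feasible point of $\operatorname{ri}X$, since otherwise a midpoint would have fewer active constraints. Take the chosen point as the origin and the affine hull of $X$ as the whole space. Thus $0$ is interior to $X$, and $g_j(0)<0$ for $j\notin I$.

The convex set

$$L=\{x\mid g_i(x)\le0\text{ for all }i\in I\}$$

is a subspace. Indeed, if $x\in L$, then $\lambda x$ is a feasible interior point of $X$ for small $\lambda\ge0$. For $i\in I$ we therefore have $g_i(\lambda x)=0$ for these $\lambda$, and by faithful convexity for all real $\lambda$. Let $Q$ be the orthogonal projection onto $L^\perp$, and let

$$r(x)=\max\{0,g_1(x),\dots,g_k(x)\}.$$

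*First estimate.* On $L^\perp\times R$ consider the convex function

$$p(e,t)=\inf\{\varphi(x)\mid x\in X,\ Qx=e,\ g_j(x)\le t\text{ for all }j\notin I\}.$$

We have $p(0,0)=\mu$. Near $(0,0)$ the choice $x=e$ is admissible, so $p<+\infty$ there. By (S) there is a constant $K>0$ such that

$$\varphi(x)\ge p(Qx,r(x))\ge\mu-K\,(|Qx|+r(x))\qquad\text{for all }x\in X. \tag{3.2}$$

*Second estimate.* For every $\rho>0$ there is a constant $N\ge0$ such that

$$|Qx|\le\rho+Nr(x)\qquad\text{for all }x. \tag{3.3}$$

If $Q=0$, take $N=0$. Otherwise the convex function $q=\max_{i\in I}g_i$, which is positive outside $L$, has a minimum $\delta>0$ on the sphere of radius $\rho$ in $L^\perp$. Take $N=\rho/\delta$.

To verify (3.3), suppose that $|Qx|>\rho$ and put $\lambda=\rho/|Qx|<1$. Since $Qx-x\in L$, we can write $\lambda Qx=\lambda x+(1-\lambda)l$ with $l\in L$. Hence

$$\delta\le q(\lambda Qx)\le\lambda q(x)+(1-\lambda)q(l)\le\lambda r(x),$$

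which says that $|Qx|\le Nr(x)$.

Under the additional hypothesis, the $g_i$ with $i\in I$ are affine, because they vanish at $\bar x$. They also vanish at $0$, so they are linear. Then $\delta$ is proportional to $\rho$, and $N$ does not depend on $\rho$. In this case (3.3) therefore holds with $\rho=0$ as well.

*The multipliers.* Take $\rho=\varepsilon/K$ and $\kappa=K(N+1)$. The two estimates give $\varphi+\kappa r\ge\mu-\varepsilon$ on $X$. Consequently the convex function

$$s(u)=\inf\{\varphi(x)+\kappa t\mid x\in X,\ t\ge0,\ g_i(x)\le u_i+t\text{ for all }i\},\qquad u\in R^k,$$

which is nowhere $+\infty$, satisfies $s(0)\ge\mu-\varepsilon$. By (S) it has a subgradient $-y$ at $0$, and $y\ge0$ because $s$ is nonincreasing in each variable. For $x\in X$ and $u=(g_1(x),\dots,g_k(x))$ we get

$$\varphi(x)\ge s(u)\ge\mu-\varepsilon-yu .$$

This is (3.1). ∎

Affine equations may be included among the constraints in Theorem 1 by writing each as two inequalities. Their multipliers are then unrestricted in sign.

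## 4. Examples

The following examples show the role of the hypotheses in Theorem 1. They are not needed in §5.

**Example 1.** (Linear programming.) If $X=R^d$ and all the functions are affine, Theorem 1 with $\varepsilon=0$ is the affine form of Farkas' lemma. That lemma is thus a consequence of the argument.

**Example 2.** (No exact multiplier.) Minimize $x\in R$ subject to $x^2\le0$. Here $L=\{0\}$ and $\delta=\rho^2$, so $N=1/\rho$ is unbounded as $\rho\downarrow0$. Correspondingly, $\inf_x(x+yx^2)=-1/(4y)$ for $y>0$. This approaches $\mu=0$ without reaching it.

**Example 3.** (A duality gap.) In a well-known example usually credited to Duffin, one minimizes $e^{x_2}$ subject to $(x_1^2+x_2^2)^{1/2}-x_1\le0$. Then $\mu=1$, while the left side of (3.1) has infimum $0$ for every $y\ge0$. The constraint is not faithfully convex, and $L$ is a half-line rather than a subspace.

## 5. Duality between (P) and $(D_1)$

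We can now prove [9, Theorem 3].

**Theorem 2.** (Duality) *Let $f_0,\dots,f_m$ be given by (2.1) with each $h_i$ finite and convex, and let $f_1,\dots,f_m$ be faithfully convex.*

*(a) If (P) is consistent, then $\inf(P)=\sup(D_1)$.*

*(b) If some feasible solution to (P) satisfies $f_i(x)<0$ for every nonaffine constraint function $f_i$, and $\inf(P)>-\infty$, then the supremum in $(D_1)$ is attained.*

*(c) Suppose that some feasible solution $(\bar y,\bar z)$ to $(D_1)$ satisfies*

$$\bar y_i>0\quad\text{and}\quad\bar z_i\in\bar y_i\operatorname{ri}C_i\qquad\text{for every }i\in\{0,\dots,m\}\text{ with }n_i\ne0. \tag{5.1}$$

*Then $\inf(P)=\sup(D_1)$, and the infimum in (P) is attained unless it is $+\infty$.*

**Proof.** We treat (a) and (b) together. By (2.5) we may assume that $\inf(P)$ is finite. Let $\varepsilon>0$ be arbitrary in case (a), and let $\varepsilon=0$ in case (b). Theorem 1, with $X=R^n$, gives $y\ge0$ such that

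$$\sum_{i=0}^m y_if_i(x)\ge\inf(P)-\varepsilon\qquad\text{for all }x.$$

In other words, the convex function $\sum_{i=0}^m y_i[h_i(v_i)+b_ix+c_i]$ of $(x,v_0,\dots,v_m)$ is at least $\inf(P)-\varepsilon$ under the affine constraints $A_ix+a_i-v_i=0$. The second assertion of Theorem 1 provides multipliers $z_i$ for these equations, so that

$$\sum_{i=0}^m\big\{y_i[h_i(v_i)+b_ix+c_i]+z_i(A_ix+a_i-v_i)\big\}\ge\inf(P)-\varepsilon$$

for all $x,v_0,\dots,v_m$. The left side is affine in $x$ with coefficient $T(y,z)$, so $T(y,z)=0$. Taking the infimum over the $v_i$ gives

$$G(y,z)\ge\inf(P)-\varepsilon.$$

In particular every $H_i(y_i,z_i)$ is finite, so $(y,z)$ satisfies (2.3). Together with (2.5), this proves (a) and (b).

For (c), put $\gamma=\sup(D_1)>-\infty$. By (2.5) we may assume that $\gamma$ is finite. Regard $(y,z)$ as ranging over the convex set $X=C_0\times X_1\times\dots\times X_m$, where

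$$X_i=\{(y_i,z_i)\mid y_i\ge0,\ z_i\in y_iC_i\}\qquad\text{if }n_i\ne0.$$

If $n_i=0$, let $X_i$ be the whole $y_i$-axis, the corresponding term of $G$ being $c_iy_i$. Then $-G$ is real-valued and convex on $X$.

We check that $(\bar y,\bar z)\in\operatorname{ri}X$, one factor at a time. This is immediate for $C_0$ and for the axes. Any other factor $X_i$ consists of the nonnegative multiples of the vectors $(1,w)$ with $w\in C_i$. A point $(y_i,z_i)$ of its linear span with $y_i>0$ therefore has $y_i^{-1}z_i$ in the affine hull of $C_i$. If the point is close to $(\bar y_i,\bar z_i)$, then $y_i^{-1}z_i\in C_i$ by (5.1), and the point belongs to $X_i$.

Now apply the second assertion of Theorem 1 to the minimization of $-G$ over $X$ under the affine constraints $T(y,z)=0$ and $-y\le0$. It gives multipliers $x\in R^n$ and $\sigma\ge0$ such that

$$G(y,z)+xT(y,z)+\sigma y\le\gamma\qquad\text{for all }(y,z)\in X.$$

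For $y\ge0$ we may drop the term $\sigma y$ and maximize over $z$. By (2.4),

$$f_0(x)+\sum_{i=1}^m y_if_i(x)\le\gamma\qquad\text{for all }y\ge0 .$$

Hence $f_i(x)\le0$ for $i=1,\dots,m$, and $f_0(x)\le\gamma$. By (2.5), $x$ is an optimal solution to (P) and $\inf(P)=\gamma$. ∎

**Remark 1.** Faithful convexity was used once, to show that $L$ is a subspace, and only for the indices in $I$. When $\varepsilon=0$ those constraints are affine. Thus (b) and (c) hold for arbitrary finite convex functions $h_i$.

**Remark 2.** The hypothesis of (c) is the condition $F''\ne\emptyset$ of [9]. The statement of [9, Theorem 3] names this condition, but in spelling it out prints $z_i\in C_i'$ for $z_i\in y_iC_i'$, where $C_i'=\operatorname{ri}C_i$.

The factor $y_i$, which is present in the definition of $F''$, cannot be omitted. Consider minimizing $(x_2-x_1)/2$ subject to $(1+x_1^2)^{1/2}-x_2\le0$, with $n_0=0$ and $h_1(v)=(1+v^2)^{1/2}$. Then $C_1=[-1,1]$, and $y_1=z_1=1/2$ is feasible in $(D_1)$ with $z_1\in\operatorname{ri}C_1$. Yet the infimum $0$ in (P) is not attained.
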